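# Gaussian Noise Localizes Submodular MRF-MAP Inference on Planar Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study 2-label MRF-MAP problems with bounded submodular clique potentials. The cliques have bounded size and overlap, and each is connected in a common planar graph. The unary terms are arbitrary numbers plus independent Gaussian noise of fixed variance. No lattice structure or translation invariance is assumed. For any region, we show that the squared probabilities with which its pixels depend on the boundary labels sum to at most a constant times the size of the boundary. If the complement of the region is connected, each such probability is exponentially small in the effective resistance to the complement. This extends the zero temperature Aizenman–Wehr uniqueness theorem from the square lattice to all one-ended recurrent planar graphs of bounded degree. For integer valued potentials we obtain exact inference in expected linear time. The constants depend on the clique size and overlap, and grow rapidly as the noise weakens. The proofs use penalized versions of the clique flows of Arora, Banerjee, Kalra and Maheshwari.

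**Index Terms**—Markov Random Field (MRF), Higher Order Cliques, Planar Graphs, Smoothed Analysis, Random Field Ising Model

## 1 Introduction

A 2-label configuration on a set $\mathcal P$ of $n$ pixels can be identified with the set $S$ of pixels labeled 1. MAP inference minimizes

$$E_h(S)=\sum_{c\in\mathcal C}W_c(S)-\sum_{p\in S}h_p, \tag{1}$$

where the potential $W_c(S)$ depends only on $S\cap c$. Arora et al. [1] showed that, for submodular potentials, (1) is dual to a flow problem, which their Generic Cuts (GC) algorithm solves exactly. They tested GC on images with added Gaussian noise and found it very fast, although its worst case bound is cubic.

We ask whether noise makes the problem local, so that most labels can be certified from a small neighborhood. We allow the pixels to be irregularly arranged, as superpixels and mesh vertices are. The assumptions are the following.

- **(A1)** Each $W_c$ is submodular, and $\max W_c-\min W_c\le J$. Each clique has at most $k$ pixels and each pixel is in at most $k$ cliques.
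- **(A2)** $h_p=\mu_p+\sigma g_p$, where $\sigma>0$, the $\mu_p$ are arbitrary, and the $g_p$ are independent standard Gaussians.
- **(A3)** There is a simple planar graph $G$ on $\mathcal P$ in which every clique induces a connected subgraph.

Cliques may overlap and cross, so the interaction graph itself need not be planar.

For a region $U\subseteq\mathcal P$, let $A_U$ and $B_U$ be the largest minimizers of (1) when all pixels outside $U$ are labeled 1 and 0 respectively. The largest minimizer for any other boundary labeling lies between them. Only the pixels of

$$D_U=U\cap(A_U\setminus B_U)$$

are therefore *undecided*. This is a standard partial optimality test (cf. [2]). Put $q^U_p=\Pr(p\in D_U)$, and let $\partial U$ be the set of pixels outside $U$ that share a clique with a pixel of $U$.

Two lines of earlier work are relevant.

- **Worst Case Algorithms:** For bounded cliques and polynomially bounded integer costs, Axiotis et al. [3] reduce (1) to max flow with polylogarithmic overhead. Max flow takes almost-linear [4], and even near-linear [5], time. Pairwise planar problems can be solved in $O(n\log^3n)$ time [6]. These results do not address locality.
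- **Random Field Ising Model:** The prediction of Imry and Ma [7] that $q^U_p\to0$ as $U$ exhausts $\mathbb Z^2$ was proved by Aizenman and Wehr [8]. Aizenman and Peled [9] obtained a power law for finite range pair interactions. Ding and Xia [10] and Aizenman, Harel and Peled [11] obtained exponential decay for nearest neighbor interactions. These results also cover positive temperature.

The proofs in the second group compare a lattice box with its translates and dilates. A general planar graph has neither, and its balls may grow exponentially. In our setting the potentials and means also vary from place to place. We prove three results, in which $K$ depends only on $k$ and $J/\sigma$.

**Theorem 1.1.** *Under (A1)–(A3), every region $U$ satisfies*

$$\sum_{p\in U}(q^U_p)^2\le K\,|\partial U|.$$

**Theorem 1.2.** *Assume (A1)–(A3), and let $\mathcal P\setminus U$ be nonempty and connected in $G$. Let $R$ be the effective resistance between $p\in U$ and $\mathcal P\setminus U$, with unit resistances on the edges of $G$. Then*

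$$q^U_p\le Ke^{-R/K}.$$

*Consequently, if (A1)–(A3) hold on an infinite, connected, locally finite, one-ended and recurrent graph $G$, the ground state is almost surely unique.*

Here a ground state is a labeling whose energy no finite change can lower.

**Theorem 1.3.** *Fix $k,J,\sigma$. Assume (A1)–(A3), that the potentials are integer tables, and that $G$ is given. Then an exact minimizer of (1) can be found in expected time $O(n)$, counting arithmetic, comparison and rounding of reals as unit cost.*

The order $|\partial U|$ in Theorem 1.1 is attained by disjoint edges with one end fixed. The theorem fails without (A3). In a cube of side $L$ in $\mathbb Z^3$ with weak noise, the left side is of order $L^3$ [12], while the boundary is of order $L^2$.

The proof rests on one observation. On undecided pixels, the noise must be carried by a bounded clique flow. Each length scale at which these pixels withstand a small change of the unary terms uses up part of a bounded flow energy. At some scale they must therefore be fragile, and this produces a cheap cut.

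Several ingredients come from earlier work. The tension and its two basic bounds are from [9]. Intersecting the undecided sets of two nearby fields is an idea of [10]. The accumulation of routing cost over scales goes back to Ajtai, Komlós and Tusnády [13]. Using a packing to obtain square summable lengths follows [14], [15]. The main new step is the comparison of two penalized flows in Lemma 4.2, with the resulting Proposition 4.5.

Section 2 treats boundary conditions, and Section 3 places the pixels in the plane. Section 4 develops the flow argument. Section 5 proves Theorems 1.1 and 1.2, and Section 6 gives the algorithm. Proofs of the lemmas are in the Appendix.

## 2 Boundary Conditions and Tension

For a vector $y$, write $y(X)=\sum_{p\in X}y_p$ and $\|y\|_X=(\sum_{p\in X}y_p^2)^{1/2}$. If $h\le h'$, submodularity gives

$$E_h(S\cap S')+E_{h'}(S\cup S')\le E_h(S)+E_{h'}(S'). \tag{2}$$

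**Lemma 2.1.** *The largest minimizer of $E_h$ subject to $I\subseteq S\subseteq O$ is increasing in $h$, $I$ and $O$. In particular, if $U\subseteq U'$ then $B_U\subseteq B_{U'}\subseteq A_{U'}\subseteq A_U$, and $q^{U'}\le q^U$ on $U$.*

Call two pixels *adjacent* if they share a clique.

**Lemma 2.2.** *Every pixel of $D_U$ is joined by a path in $D_U$ to a pixel adjacent to $\mathcal P\setminus U$.*

Let $F_U(h)=E_h(B_U)-E_h(A_U)$. Both terms are minima of finitely many affine functions of $h$. Hence, for $\phi$ supported in $U$,

$$F_U(h+\phi)-F_U(h)=\int_0^1\phi\big(D_U(h+\theta\phi)\big)\,d\theta. \tag{3}$$

For $I\subseteq U$, let $E^{st}$ be the minimum energy when $I$ is labeled $s$ and $\mathcal P\setminus U$ is labeled $t$. The *tension* is

$$T(I,U)=E^{10}+E^{01}-E^{11}-E^{00}.$$

**Lemma 2.3.**

1. $\|q^U\|_I\le\mathbb E\,T(I,U)/\sigma$.
2. *Let $I\subseteq O\subseteq U$ and $V=U\setminus I$. Then $T(I,U)$ is at most $2J$ times the number of cliques that meet each of $O$, $\mathcal P\setminus O$ and $A_V\setminus B_V$.*
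3. *Deleting a clique changes $T(I,U)$ by at most $2J$, and by nothing if the clique misses $U$.*

## 3 Layout Construction

Distances are measured in the maximum norm. Let $Q_\rho(x)$ be the closed square with center $x$ and radius $\rho$, and put $Q_\rho=Q_\rho(0)$. Once the pixels have positions, we identify a subset of the plane with the pixels in it. The diameter of a clique $c$ is denoted by $d_c$.

**Definition 3.1.** *An* $\alpha$-layout *is a placement of the pixels, not necessarily at distinct points, such that for all $x$ and $\rho>0$,*

$$\sum_{c:\ c\cap Q_\rho(x)\ne\emptyset}\min(d_c,\rho)^2\le\alpha\rho^2. \tag{4}$$

This property survives scaling and the deletion of cliques or pixels. Put $r_p=\sum_{c\ni p}d_c$. If all diameters are at most $\rho$, then (4) and Cauchy–Schwarz give

$$\|r\|_{Q_\rho(x)}\le k\sqrt\alpha\,\rho. \tag{5}$$

**Lemma 3.2.** *Consider closed discs or squares, called tiles, with disjoint interiors. Suppose each clique lies in a connected union of at most $k'$ tiles assigned to it, and each tile is assigned to at most $k'$ cliques. Then (4) holds with $\alpha=O(k'^3)$. The same is true on a flat cylinder.*

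We use two classical sources of tiles.

- **Circle Packing [16]:** The vertices of a finite simple planar graph can be represented by discs with disjoint interiors, so that neighboring vertices have tangent discs.
- **Square Tiling [17], [18]:** Send a unit current between two vertices of a finite connected plane multigraph, with voltages $0$ and $R$. Then $(\mathbb R/\mathbb Z)\times[0,R]$ is tiled by squares, one for each edge and possibly a single point. The square of an edge extends between the voltages of its ends and has side at most 1. For each vertex, the horizontal sides of its incident squares at its own voltage have a connected union.

Under (A3), placing each pixel at the center of its disc gives an $O(k^3)$-layout with distinct positions.

Below, $C$ denotes constants depending only on $k$ and $\alpha$. Constants denoted by $K$ may also depend on $J/\sigma$.

## 4 Flows on the Undecided Pixels

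Throughout this section we assume (A1), (A2) and an $\alpha$-layout. Set

$$U=Q_8\setminus Q_1,\qquad M=Q_6\setminus Q_3,\qquad T=T(Q_1,Q_8).$$

We drop the subscript $U$ from $A,B,D,F$.

### 4.1 Penalized Flows

A *flow* $z$ assigns a number $z_{c,p}\in[-J,J]$ to each clique $c$ and each $p\in c\cap D\cap M$. Its *violation* $v_c$ at $c$ is the least $v\ge0$ such that, for all $X\subseteq c\cap D\cap M$,

$$W_c(A)-W_c(A\setminus X)-v\ \le\ z_c(X)\ \le\ W_c(B\cup X)-W_c(B)+v. \tag{6}$$

For $v=0$, these are the dual feasibility constraints of [1] after the decided pixels have been fixed. The violation is convex in $z_c$. The *excess* at $p\in D\cap M$ is $e_p=h_p-\sum_{c\ni p}z_{c,p}$. Define

$$\Gamma(z)=\sum_cv_c+\sum_p|e_p|.$$

We write $\Gamma_Q$ for the part of this sum coming from cliques and pixels contained in $Q$.

**Lemma 4.1.** *There is a flow with $\Gamma(z)=0$.*

For a price $\Lambda>0$, let

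$$V_\Lambda=\min_z\Big[\sum_{c,p}d_c\,z_{c,p}^2+\Lambda\,\Gamma(z)\Big], \tag{7}$$

and let $z_\Lambda(h)$ be the minimizer of least Euclidean norm. Lemma 4.1 gives $0\le V_\Lambda\le J^2r(D\cap M)$. Using $z_\Lambda$ in the problem with price $\Lambda/2$ gives $V_\Lambda-V_{\Lambda/2}\ge\frac\Lambda2\Gamma(z_\Lambda)$. Therefore, for any sequence of successively halved prices,

$$\sum_\Lambda\Lambda\,\Gamma(z_\Lambda)\le2J^2\,r(D\cap M). \tag{8}$$

### 4.2 Raising the Unary Terms

Suppose all diameters are at most $\rho$ and $Q=Q_{4\rho}(x)\subseteq M$. For $\tau>0$, define

$$\phi_p=\tau r_p/\rho\ \text{ for }p\in Q,\qquad\phi_p=0\ \text{ otherwise}. \tag{9}$$

Primes refer to the field $h'=h+\phi$. The *survivors* are the pixels of $N=D\cap D'$. By Lemma 2.1, $N=U\cap(A\setminus B')$.

The next lemma says that many survivors force a large violation.

**Lemma 4.2.** *Let $\Gamma_*=\Gamma_Q(z_\Lambda(h))+\Gamma'_Q(z_\Lambda(h'))$. Then*

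$$\frac\tau\rho\,r\big(N\cap Q_{2\rho}(x)\big)\le\frac{16\Lambda}{\rho^2}\,r(N\cap Q)+3\Gamma_*.$$

### 4.3 Flow and Cut Relationship

The costs of forcing the undecided pixels of a set $X$ up from $B$, or down from $A$, are

$$\kappa^+_h(X)=\min\{E_h(S)-E_h(B):\ B\cup(D\cap X)\subseteq S\subseteq U\},$$

$$\kappa^-_h(X)=\min\{E_h(S)-E_h(A):\ \mathcal P\setminus U\subseteq S\subseteq A\setminus(D\cap X)\}.$$

These costs are small when there are few survivors, and they can be added around a ring.

**Lemma 4.3.** *In the setting of Section 4.2, both $\kappa^+_h(Q_\rho(x))$ and $\kappa^-_{h'}(Q_\rho(x))$ are at most*

$$F(h')-F(h)+\frac{2J}\rho\,r\big(N\cap Q_{2\rho}(x)\big).$$

**Lemma 4.4.** *Let all diameters be at most $\rho\le1/8$, and let $t\in[4,5]$. If the sets $X_i$ cover the ring $\{t-\rho\le|y|\le t+\rho\}$, then $T\le\sum_i\kappa_h^{s_i}(X_i)$ for any choice of signs $s_i$.*

Lemma 2.3(2) alone would bound $\mathbb ET$ by $CJ\|q^U\|_M$. The flows let us replace $CJ$ by an arbitrarily small coefficient.

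**Proposition 4.5.** *For every $\varepsilon>0$ there is $\delta_0>0$, depending only on $\varepsilon,k,\alpha$ and $J/\sigma$, such that if all diameters are at most $\delta_0$, then*

$$\mathbb ET\le\varepsilon\sigma\,\|q^U\|_M.$$

*Proof.* Let $\tau\le\sigma/(4k\sqrt\alpha)$, to be fixed at the end. Put

$$u=\tau^2/J,\qquad L=\lceil(J/\tau)^4\rceil,\qquad\delta_0=2^{-L-2},\qquad m=\mathbb E\,r(D\cap M).$$

By (5), $m\le C\|q^U\|_M$. By (8), there is a deterministic $\rho\in\{2^{-3},\dots,2^{-L-2}\}$ such that $\Lambda=u\rho$ satisfies

$$\Lambda\,\mathbb E\Gamma(z_\Lambda)\le2J^2m/L. \tag{10}$$

Take $x\in\rho\mathbb Z^2$ with $4\le|x|\le5$, and define $Q$ and $\phi$ by (9). By (5), $\|\phi\|_{\mathcal P}\le\sigma$. Let $s=1$ if $\langle\phi,h-\mu\rangle\le0$, and $s=-1$ otherwise.

For $\theta\in[0,1]$, the Gaussian density at $h+s\theta\phi$ is at least $e^{-1/2}$ times the density at $h$. Changing variables on each of the two half spaces gives, for every function $Y\ge0$,

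$$\mathbb E\,Y(h+s\theta\phi)\le4\,\mathbb E\,Y(h). \tag{11}$$

Put $\kappa_x=\kappa_h^s(Q_\rho(x))$, $m_x=\mathbb E\,r(D\cap Q)$ and $\gamma_x=\mathbb E\Gamma_Q(z_\Lambda)$. Apply Lemmas 4.2 and 4.3 to the fields $h$ and $h+s\phi$, taken in increasing order. In either order the survivors lie in $D(h)$. By (3) and (11), the expected increase of $F$ is at most $4\tau m_x/\rho$, and $\mathbb E\Gamma_*\le5\gamma_x$. Thus

$$\rho\,\mathbb E\kappa_x\le4\tau m_x+\frac{2J}\tau\Big(16u\,m_x+\frac{15\Lambda}u\gamma_x\Big).$$

For each $t\in[4,5]\cap\rho\mathbb Z$, the squares $Q_\rho(x)$ with $|x|=t$ cover the ring of Lemma 4.4. Averaging over $t$ gives $T\le\rho\sum_x\kappa_x$. Each point lies in at most 81 of the squares $Q_{4\rho}(x)$. Using (10), we obtain

$$\mathbb ET\le C\Big(\tau+\frac{Ju}\tau+\frac{J^3}{\tau uL}\Big)m\le C\tau\|q^U\|_M.$$

Choose $\tau$ to be a sufficiently small multiple of $\sigma$. ∎

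## 5 Locality of the Optimal Labeling

### 5.1 A Bound for Every Square

The following bound does not depend on how many pixels the square contains.

**Theorem 5.1.** *Assume (A1), (A2) and an $\alpha$-layout. Let $Q_{8\rho}(x)\subseteq U$. Suppose every clique meeting $Q_{8\rho}(x)$ has diameter at most $\delta\rho$, where $0<\delta\le\infty$. Then*

$$\|q^U\|_{Q_\rho(x)}\le K\min(1,\delta^2).$$

*Proof.* By scaling and Lemma 2.1, we may take $x=0$, $\rho=1$ and $U=Q_8$. Cliques missing $Q_8$ may be deleted.

Fix $n,k,J,\sigma,\alpha$. Let $b(\delta)$ be the supremum of $\|q^{Q_8}\|_{Q_1}$ over all instances and layouts with these parameters, at most $n$ pixels, and all diameters at most $\delta$. It is finite, since $b(\delta)\le\sqrt n$.

The set $M$ is covered by at most $49^2$ squares $Q_{1/4}(y)$ with $3<|y|\le6$. Each satisfies $Q_2(y)\subseteq Q_8\setminus Q_1$. Hence

$$\|q^{Q_8\setminus Q_1}\|_M\le49\,b(4\delta).$$

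Apply Lemma 2.3(1) and Proposition 4.5 with $\varepsilon=1/(16\cdot49)$. This gives

$$b(\delta)\le b(4\delta)/16\qquad\text{for }\delta\le\delta_0. \tag{12}$$

Now take an instance with unrestricted diameters. By (4), at most $64\alpha/\delta_0^2$ cliques of diameter above $\delta_0$ meet $Q_8$. Delete all cliques of diameter above $\delta_0$. The remaining instance has $\mathbb ET\le\sigma b(\infty)/16$, by the argument just given. Parts 1 and 3 of Lemma 2.3 yield

$$b(\infty)\le\frac{b(\infty)}{16}+\frac{128\,\alpha J}{\sigma\delta_0^2}.$$

So $b(\infty)\le K$, independently of $n$. Iterating (12) gives $b(\delta)\le(\delta/\delta_0)^2b(\infty)$. ∎

### 5.2 Arbitrary Regions

A *cell* is a set $I=\{a\le|y-x|\le b\}$ with $0\le a\le b$ and $b>0$. Its *enlargement* is $I^+=\{a/8\le|y-x|\le8b\}$. The ratio $b/a$ is unrestricted. This matters because a long thin part of a planar graph can occupy many scales in a circle packing.

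**Lemma 5.2.** *Assume (A1), (A2) and an $\alpha$-layout. If $I$ is a cell with $I^+\subseteq U$, then $\|q^U\|_I\le K$.*

The next lemma is a version of the standard linear size bound for compressed quadtrees.

**Lemma 5.3.** *Let $Z$ be a finite nonempty subset of the plane. Any finite set disjoint from $Z$ is covered by $O(|Z|)$ cells whose enlargements avoid $Z$.*

*Proof of Theorem 1.1.* Use the circle packing layout. Delete the cliques that miss $U$ and the pixels outside $U\cup\partial U$. This does not change $D_U$. If $\partial U$ is empty, then so is $D_U$, by Lemma 2.2. Otherwise, cover $U$ by Lemma 5.3 with $Z=\partial U$. By Lemma 5.2, each of the $O(|\partial U|)$ cells contributes at most a constant to $\sum_p(q_p^U)^2$. ∎

Following the constants gives $K\le\exp(C(1+J/\sigma)^4)$ in Theorem 1.1.

### 5.3 Effective Resistance

*Proof of Theorem 1.2.* Contract $\mathcal P\setminus U$ to one vertex, which preserves planarity. Delete the loops and the edges that did not lie in a clique. The resistance can only increase, so we may let $R$ denote its new value. Pixels of $U$ now have degree at most $k^2$.

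If $p$ is disconnected from the contracted vertex, then $q_p^U=0$ by Lemma 2.2. Otherwise discard the other components and take the square tiling, with $p$ at height 0.

Place each pixel of $U$ on a horizontal side of an incident square, at its own voltage. To a clique contained in $U$, assign the squares incident to its pixels. There are at most $w=k^3$ of them, and their union is connected. So $d_c\le w$, and Lemma 3.2 applies to these cliques. A pixel adjacent to $\mathcal P\setminus U$ has height at least $R-k$.

Consider a height $y_j=10wj$, where $1\le j\le R/(10w)-1$. We construct an event that blocks all undecided paths near this height. Fix a small $\delta\le1/100$.

By (4), at most $C/\delta^2$ cliques of diameter above $\delta$ have a pixel within $w+1$ of height $y_j$. Let $\mathcal F_j$ be the event that $|h_v|>kJ$ for every pixel $v$ of these cliques. Whatever the means, its probability is at least some $\pi>0$ depending only on $\delta,k$ and $J/\sigma$.

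On $\mathcal F_j$, the label of each such pixel is forced by the sign of $h_v$. Condition on these values of $h_v$, substitute the forced labels into the potentials, and remove the pixels. The reduced instance satisfies (A1) and (A2) and has the same set $D_U$. All its cliques near height $y_j$ have diameter at most $\delta$.

In the reduced instance, let $U_j$ consist of the pixels within 1 of height $y_j$. Cover the band of half width $1/2$ around $y_j$ by a bounded number of squares of radius $1/100$, centered in the band. The concentric squares of radius $9/100$ are isometric to plane squares, so Theorem 5.1 applies. The norm of $q^{U_j}$ on the band is therefore at most $K\delta^2$.

Choose a height $y$ uniformly within $1/4$ of $y_j$. By (4) and Cauchy–Schwarz, the expected number of cliques that are cut at height $y$ and meet $D_{U_j}$ is at most

$$2\sum_{c\text{ in the band}}d_c\,q^{U_j}(c)\le K\delta^2.$$

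Fix $\delta$ so that this is at most $1/2$. Let $\mathcal B_j$ be the event that $\mathcal F_j$ holds and some such $y$ cuts no clique meeting $D_{U_j}$. Then $\Pr(\mathcal B_j)\ge\pi/2$.

The event $\mathcal B_j$ depends only on the unary terms within $2w+1$ of height $y_j$, so these events are independent. By Lemmas 2.1 and 2.2, each of them excludes $p\in D_U$. Hence

$$q_p^U\le(1-\pi/2)^{R/(10w)-2}.$$

For infinite one-ended $G$, take finite sets $U_i$ that exhaust $G$ and have connected complements. Truncate each complement to a finite connected set containing $\partial U_i$ and the neighbors of $U_i$. By recurrence the resistances tend to infinity, so $q_p^{U_i}\to0$. Almost surely, each finite problem has a unique minimizer for every boundary labeling. Any two ground states then agree on $U_i\setminus D_{U_i}$, which proves uniqueness. Existence follows by compactness. ∎

## 6 Algorithm and Complexity Analysis

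We use two published algorithms.

- Goodrich [19] computes a separator tree of a planar graph in linear time. A node with $s$ vertices is split by $O(\sqrt s)$ vertices into two parts, each smaller by a constant factor.
- By [3, Corollary 1.2] and [4], a sum of $O(s)$ submodular terms of bounded size on $s$ pixels, with integer values polynomial in $s$, can be minimized in time $s^{1+o(1)}$.

Let $Z_j$ be the union of the separators of nodes with more than $2^j$ vertices. Summing over dyadic node sizes gives $|Z_j|=O(n2^{-j/2})$. Let $U_j$ be the set of pixels neither in $Z_j$ nor adjacent to it. These sets increase with $j$ and end at $\mathcal P$. By (A3), each adjacency component of $U_j$ has at most $2^j$ pixels.

Let $h_j^+$ and $h_j^-$ be $h$ rounded up and down to multiples of $2^{-5j}$.

**Algorithm 1** Inference on Growing Regions

1. Set $A_0=\mathcal P$ and $B_0=\emptyset$.
2. For $j=1,\dots,\lceil\log_2n\rceil$, compute $A_j=A_{U_j}(h_j^+)$ and $B_j=B_{U_j}(h_j^-)$, keeping all pixels outside $A_{j-1}\setminus B_{j-1}$ fixed.
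3. If the last two sets agree, return that set. Otherwise run GC [1] on the whole instance.

*Proof of Theorem 1.3.* Let $S^*$ be the largest minimizer of (1). Lemma 2.1 gives

$$B_{j-1}\subseteq B_j\subseteq S^*\subseteq A_j\subseteq A_{j-1}.$$

So the restriction in step 2 is valid and the output is optimal.

A label in $A_{U_j}$ or $B_{U_j}$ depends on at most $2^j$ unary terms. Shifting these terms by $2^{-5j}$ changes their law by at most $2^{-9j/2}/\sigma$ in total variation. By monotonicity, this also bounds the probability that rounding changes the label. Theorem 1.1 and Cauchy–Schwarz now give

$$\mathbb E|A_j\setminus B_j|\le|\mathcal P\setminus U_j|+\sqrt{Kn\,|\partial U_j|}+\frac{2n}\sigma2^{-9j/2}=O(n2^{-j/4}). \tag{13}$$

In round $j$, group the components of the free pixels into batches of size between $2^{j/2}$ and $2^{j+1}$. Pad the last batch with isolated pixels if necessary. Shift each potential to have minimum zero, and clip the unary terms to $[-kJ-1,kJ+1]$, taking $J$ to be an integer. Neither operation changes a minimizer. Adding $2^{-6j-2}$ to each $h_p$ selects the largest minimizer.

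After scaling, all values are integers polynomial in the batch size. Round $j$ therefore takes time

$$O\Big(\big(|A_{j-1}\setminus B_{j-1}|+2^{j/2}\big)\,2^{o(j)}\Big).$$

By (13), the expected total is $O(n)$.

In the last round only the rounding term of (13) remains. GC is therefore called with probability $O(n^{-3})$. It takes $O(n^3)$ time for fixed $k$, so its expected cost is $O(1)$. ∎

## 7 Conclusion

For bounded submodular potentials on planar structures of bounded degree, Gaussian noise limits the influence of a boundary without any regularity of the graph. The only geometric property used in Theorem 5.1 is the area inequality (4), so that theorem also applies to nonplanar structures that have a layout.

The results concern MAP labelings and do not cover Gibbs marginals. The constants are far too large to predict practical running times. Some rapid growth is unavoidable in Theorem 1.1, since even on $\mathbb Z^2$ boundary influence persists to distance $\exp(c(J/\sigma)^{4/3})$ [20]. We have not determined the best dependence on $J/\sigma$, or whether Theorem 1.1 extends to all graphs with a fixed excluded minor.

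## Appendix: Supplementary Material

### Proof of Lemma 2.1

Let $S$ and $S'$ be the largest minimizers of the smaller and larger problems. Then $S\cap S'$ is feasible for the first and $S\cup S'$ for the second. By (2), both are minimizers. Hence $S\cup S'=S'$. ∎

### Proof of Lemma 2.2

Suppose a component $X$ of $D_U$ is not adjacent to $\mathcal P\setminus U$. On every clique meeting $X$, we have $A_U=B_U\cup X$. Therefore

$$E_h(B_U\cup X)-E_h(B_U)=E_h(A_U)-E_h(A_U\setminus X)\le0.$$

This contradicts the choice of $B_U$ as the largest minimizer. ∎

### Proof of Lemma 2.3

1) By (3), $F_U$ is increasing in the unary terms on $I$. It equals $E^{10}-E^{11}$ when they are large and positive, and $E^{00}-E^{01}$ when they are large and negative. Its range thus has length $T(I,U)$, which does not depend on these terms.

If $\|q^U\|_I>0$, let $\phi$ be $q^U$ restricted to $I$ and normalized to unit length. Write $h=h^\perp+\zeta\phi$ with $h^\perp$ orthogonal to $\phi$. The variable $\zeta$ is independent of $h^\perp$ and has density at most $1/\sigma$. By (3),

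$$\|q^U\|_I=\mathbb E\,\phi(D_U)\le\frac1\sigma\,\mathbb E\int_{\mathbb R}\phi\big(D_U(h^\perp+t\phi)\big)\,dt\le\frac{\mathbb E\,T(I,U)}\sigma.$$

2) Exchange the labels of $A_V$ and $B_V$ on $O$. The results are feasible for $E^{10}$ and $E^{01}$. Only the cliques in the statement change the sum of the two energies, each by at most $2J$.

3) Adding $W_c$ increases each $E^{st}$ by a number between $\min W_c$ and $\max W_c$. If $c$ misses $U$, this number depends only on $t$. ∎

### Proof of Lemma 3.2

Let $c$ meet $Q_\rho(x)$, and put $s=\min(d_c,\rho)$. The union of its tiles contains a path from a pixel in $Q_\rho(x)$ to a point at distance $s/2$ from that pixel. Stop the path when it first reaches this distance. Some assigned tile meets the path and has diameter at least $s/(2k')$.

Shrink this tile to diameter $s/(2k')$ about a point it shares with the path. The result is a subset of the tile, lies in $Q_{3\rho}(x)$, and has area $\Omega((s/k')^2)$. Each tile is used at most $k'$ times, so summing the areas proves the claim. ∎

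### Proof of Lemma 4.1

On subsets of $\widehat D=A\setminus B$, put $f_c(X)=W_c(B\cup X)-W_c(B)$ and $f=\sum_cf_c$. Optimality of $A$ and $B$ gives

$$f(\widehat D)-f(\widehat D\setminus X)\le h(X)\le f(X)\qquad(X\subseteq D).$$

Take $y\in\mathbb R^D$, extended by zero. By the greedy formula [21], the maximum of $\langle y,\sum_cz_c\rangle$ over vectors $z_c$ in the base polytopes of the $f_c$ is

$$\int_0^\infty\Big[f(\{y>t\})-f(\widehat D)+f(\widehat D\setminus\{y<-t\})\Big]dt\ \ge\ \langle y,h\rangle.$$

By separation, there are bases with $\sum_cz_{c,p}=h_p$ for all $p\in D$. Bases satisfy (6) with $v=0$, and hence have entries in $[-J,J]$. Restrict them to $D\cap M$. ∎

### Proof of Lemma 4.2

Write $z=z_\Lambda(h)$ and $z'=z_\Lambda(h')$. For a clique $c\subseteq Q$, put

$$\Delta_{c,p}=z'_{c,p}-z_{c,p}\quad(p\in N\cap c),\qquad\epsilon_c=-\sum_{p\in N\cap c}\Delta_{c,p}.$$

*Step 1: Exchanging flows in one clique.* In this step we restrict all sets to $c$ and drop the subscript. Since $A\setminus N\subseteq B'$, submodularity gives

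$$W(A)-W(A\setminus N)\ge W(B'\cup N)-W(B').$$

Together with (6), this yields

$$\epsilon\ge-v-v'. \tag{14}$$

Let $w$ be $z$ with its entries on $N$ replaced by those of $z'$. Define $w'$ symmetrically. We claim that each has violation at most

$$\epsilon+3(v+v') \tag{15}$$

in its own problem.

For $X\subseteq D$, put $X_1=X\setminus N$ and $X_2=X\cap N$. Since $B\cup X_1\subseteq B'$,

$$\begin{aligned}w(X)&\le W(B\cup X_1)-W(B)+W(B'\cup X_2)-W(B')+v+v'\\&\le W(B\cup X)-W(B)+v+v'.\end{aligned}$$

Also $w(D)=z(D)-\epsilon\ge W(A)-W(B)-v-\epsilon$. Subtracting the upper bound for $D\setminus X$ gives

$$w(X)\ge W(A)-W(A\setminus X)-\epsilon-2v-v'.$$

For $X\subseteq D'$, split $X$ in the same way. Since $A\subseteq A'\setminus X_1$,

$$\begin{aligned}w'(X)&\ge W(A')-W(A'\setminus X_1)+W(A)-W(A\setminus X_2)-v-v'\\&\ge W(A')-W(A'\setminus X)-v-v'.\end{aligned}$$

Using $w'(D')=z'(D')+\epsilon$ and taking complements gives

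$$w'(X)\le W(B'\cup X)-W(B')+\epsilon+v+2v'.$$

These four bounds and (14) prove the claim.

*Step 2: Flow conservation with a cutoff.* Let $\eta$ be a $1/\rho$-Lipschitz function with values in $[0,1]$, equal to 1 on $Q_{2\rho}(x)$ and 0 outside $Q_{3\rho}(x)$. Put $\psi_p=\eta(p)^2$ and $\psi_c=\max_{p\in c}\psi_p$. Cliques with $\psi_c>0$ lie in $Q$, and for $p\in c$,

$$0\le\psi_c-\psi_p\le2\sqrt{\psi_c}\,d_c/\rho.$$

The sums below run over $c\subseteq Q$ and over survivors $p$. Define

$$\Theta=\sum_{c,p}d_c\psi_c\Delta_{c,p}^2,\qquad H=\sum_{c,p}(\psi_c-\psi_p)|\Delta_{c,p}|.$$

Cauchy–Schwarz gives

$$H^2\le4\Theta\,r(N\cap Q)/\rho^2. \tag{16}$$

Split $\Gamma_*=\Gamma_v+\Gamma_e$ into its clique and pixel parts. At a survivor with $\psi_p>0$, we have $\sum_c\Delta_{c,p}=\phi_p+e_p-e'_p$. Multiplying by $\psi_p$ and summing gives

$$\sum_c\psi_c\epsilon_c+\sum_p\psi_p\phi_p\le H+\Gamma_e. \tag{17}$$

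By (14), it follows that

$$\sum_p\psi_p\phi_p\le H+\Gamma_*. \tag{18}$$

*Step 3: Optimality.* On the survivors, add $\psi_c\Delta_{c,p}/2$ to $z_{c,p}$ and subtract it from $z'_{c,p}$. All entries stay in $[-J,J]$. The sum of the two quadratic terms in (7) falls by at least $\Theta/2$.

Consider either modified flow. By convexity and (15), its violation at $c$ rises by at most

$$\tfrac12\psi_c(\epsilon_c+3v_c+3v'_c).$$

Its absolute excess at $p$ rises by at most

$$\tfrac12\Big[\psi_p(\phi_p+|e_p|+|e'_p|)+\sum_c(\psi_c-\psi_p)|\Delta_{c,p}|\Big].$$

By (17), the total rise for this flow is at most $H+\frac32\Gamma_*$. Both original flows were optimal, so

$$\Theta\le4\Lambda H+6\Lambda\Gamma_*.$$

Put $Y=4\Lambda\,r(N\cap Q)/\rho^2$. Then (16) gives $H^2\le4YH+6Y\Gamma_*$, and hence $H\le4Y+\frac32\Gamma_*$. Substituting this in (18) proves the lemma. ∎

### Proof of Lemma 4.3

Put $S=A\cap B'$ and $S'=A\cup B'$. By (2),

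$$[E_h(S)-E_h(B)]+[E_{h'}(S')-E_{h'}(A')]\le F(h')-F(h),$$

and both brackets are nonnegative.

For $t\in[\rho,2\rho]$, let $X=N\cap Q_t(x)$. Let $\nu$ be the number of cliques meeting both $X$ and $N\setminus X$. For uniform $t$, a clique is counted with probability at most $d_c/\rho$, and only if it meets $N\cap Q_{2\rho}(x)$. So some $t$ has

$$\nu\le r\big(N\cap Q_{2\rho}(x)\big)/\rho.$$

On every other clique meeting $X$, we have $S\cup X=A$ and $S'\setminus X=B'$. Therefore

$$E_h(S\cup X)-E_h(S)\le E_h(A)-E_h(A\setminus X)+2J\nu\le2J\nu,$$

$$E_{h'}(S'\setminus X)-E_{h'}(S')\le E_{h'}(B')-E_{h'}(B'\cup X)+2J\nu\le2J\nu.$$

The sets $S\cup X$ and $S'\setminus X$ are feasible for $\kappa_h^+(Q_\rho(x))$ and $\kappa_{h'}^-(Q_\rho(x))$ respectively. ∎

### Proof of Lemma 4.4

Let $S$ be the union of $B$ and the sets attaining the costs with sign $+$. Let $S'$ be the intersection of $A$ and the sets attaining the costs with sign $-$. Repeated use of submodularity and the optimality of $A$ and $B$ gives

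$$E_h(S)+E_h(S')\le E_h(B)+E_h(A)+\sum_i\kappa_h^{s_i}(X_i).$$

Every undecided pixel of the ring is in $S$ or outside $S'$. Hence $S'\subseteq S$ on the ring.

Within $Q_{t+\rho}$, replace $(S,S')$ by $(S\cup S',S\cap S')$. Nothing changes on the ring, so every affected clique lies in $Q_{t+\rho}$. By submodularity, the total energy does not rise. The new sets are feasible for $E^{10}$ and $E^{01}$, while $E_h(A)=E^{11}$ and $E_h(B)=E^{00}$. ∎

### Proof of Lemma 5.2

Take $x=0$. If $a=0$, use Theorem 5.1. Otherwise, by Lemma 2.1, we may assume $U=I^+$. Put $V=I^+\setminus I$ and $O=\{t'\le|y|\le t\}$, with $t$ uniform in $[3b,4b]$ and $t'$ uniform in $[a/3,a/2]$. By Lemma 2.3, it suffices to bound the expected number of cliques that are cut by $O$ and meet $A_V\setminus B_V$.

A clique cut at radius $t$ meets $Q_{4b}$. By (4), at most $16\alpha$ such cliques have $d_c>b$. The others lie in the ring $\{2b\le|y|\le5b\}$. Cover this ring by a bounded number of squares $Q_{b/10}(y)$ centered in it. Each has $Q_{8b/10}(y)\subseteq V$, so Theorem 5.1 bounds the norm of $q^V$ on the ring by $K$. By (4) and Cauchy–Schwarz, these cliques contribute at most

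$$\sum_{c\text{ in the ring}}\frac{d_c}b\,q^V(c)\le K.$$

The same argument applies at radius $t'$, with diameter threshold $a/12$, the ring $\{a/4\le|y|\le7a/12\}$, and squares of radius $a/100$. ∎

### Proof of Lemma 5.3

Order $Z$ as $z_1,z_2,\dots$, always choosing a point farthest from those already chosen. Let $\ell_i$ be this distance, with $\ell_1=\infty$. Every point of $Z$ is at distance less than $s$ from $\mathcal N_s=\{z_i:\ell_i\ge s\}$.

Let $y$ be a point to be covered, at distance $\beta>0$ from $Z$. Choose $z\in\mathcal N_\beta$ with $t=|y-z|\in[\beta,2\beta)$. There are two cases.

1) *Some $z'\in Z$ has $t/8\le|z'-z|\le8t$.* Choose $z''\in\mathcal N_{t/16}$ at distance less than $t/16$ from $z'$. Then $z$ and $z''$ are distinct points of $\mathcal N_{t/16}$ at distance at most $9t$. The later of them, say $z_i$, has $t/16\le\ell_i\le9t$. Thus $|y-z_i|\le160\ell_i$, and $y$ is at distance at least $\ell_i/18$ from $Z$. For each $i$, all such points are covered by a bounded number of squares of radius $\ell_i/200$ centered at such points. The enlargements of these squares avoid $Z$.

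2) *There is no such $z'$.* Put $Y=Z\cap Q_{t/8}(z)$. Its diameter is at most $t/4$, and its distance from $Z\setminus Y$ exceeds $7t$. Any two subsets of $Z$ whose diameters are smaller than their distances to the rest of $Z$ are nested or disjoint. So at most $2|Z|$ sets $Y$ occur.

   Since $z\in\mathcal N_\beta$ and $\beta>t/4$, the point $z$ is the first point of $Y$ in the order. For each $Y$, let $a$ and $b$ be the least and greatest values of $t$ that gave rise to it. The single cell $\{a\le|y-z|\le b\}$ covers all the corresponding points, and its enlargement avoids $Z$. ∎
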